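# A Short Proof of Root-n Consistency, with a Corrected Variance, for Propensity-Score-Based Estimators from Epidemiologic Cohorts

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

A volunteer cohort can be weighted to its target population by means of a propensity score (PS) fitted against a reference survey. Wang, Graubard, Katki, and Li (2020b) state that their kernel weighting (KW) and inverse PS weighting (IPSW) estimators are root-$n$ consistent, and they give a variance formula. That result cannot be proved as printed, because the formula is false for KW. We give two counterexamples. We then give a short proof, under explicit conditions, of the root-$n$ rate and the correct linearization variance for both methods, with or without scaling of the survey weights. The main step is to notice that, near the limiting coefficient, the KW estimator is almost a polynomial in the coefficient. It therefore has to be analyzed only at finitely many nonrandom coefficients, where means and variances suffice.

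Keywords: Nonprobability cohorts, kernel matching, estimated propensity score, polynomial interpolation, Taylor linearization.

## 1 INTRODUCTION

People who volunteer for a cohort study usually differ from the population of interest. A probability survey that records the same covariates can be used to construct pseudo-weights for them. Weighting methods invert an estimated participation rate (Chen, Li, and Wu, 2020; Wang, Valliant, and Li, 2021). Matching methods, such as KW (Wang et al., 2020a), pass each survey weight to cohort units with similar scores. Theorems 1 and 2 of Wang et al. (2020b), hereafter WGKL, state rates and variances for both approaches under a Weak Exchangeability Assumption (WEA).

The difficult case is KW, since the estimated coefficient appears inside a kernel with a shrinking bandwidth. The closest earlier results concern treatment effects. Heckman, Ichimura, and Todd (1998) linearize kernel matching estimators using trimming and equicontinuity of U-processes. Abadie and Imbens (2016) treat nearest-neighbor matching using contiguity and Le Cam's device of rounding the estimated coefficient. Ding et al. (2025) state a limit law for kernel matching on an estimated PS in a single independent sample. They allow more kernels and bandwidths than we do, and require three continuous derivatives of the score density and regression. The structure of our expansion, a doubly robust term plus a covariance correction, is familiar from this literature.

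In this paper, we handle the estimated coefficient with an elementary interpolation inequality. The proof uses no empirical process theory, U-statistic theory, contiguity, or trimming. It needs no lower bound on the score density, and it allows complex survey designs that satisfy a variance bound. No result of WGKL is used.

Our statements differ from those of WGKL in two ways. First, we replace their KW variance formula. Second, their conditions C1–C9 and their proofs are in an appendix that was absent from the version available to us. We therefore state our own conditions, and do not claim that theirs imply ours.

## 2 BASIC SETTING

The finite population $FP$ has $N$ units, with outcomes $y_i$, covariates $x_i$ whose first entry is 1, and mean $\mu=N^{-1}\sum y_i$. Sums run over $FP$ unless indicated. The cohort $s_c$ has size $n_c$, indicators $\delta_i$, and participation rates $\pi_i$. As in WGKL, we assume:

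**A1.** $\Pr(\delta=1\mid x,y)=\Pr(\delta=1\mid x)$.

**A2.** $\pi_i>0$ for every $i$.

Put $n=E(n_c)$, $\rho=n/N$, and $\pi_i=\rho\,g(x_i)$. The survey $s_s$ has size $n_s$, indicators $\delta_i^{(s)}$, and inverse inclusion probabilities $d_i$. Its design variance is denoted by $V_p$.

The scaling factor is $a=1$ for the methods IPSW and KW.W, and $a=n_s/\sum_{s_s}d_i$ for IPSW.S and KW.S. The estimator $\hat\beta$ maximizes

$$\sum_{i\in s_c}\log p_i(\gamma)+a\sum_{i\in s_s}d_i\log\{1-p_i(\gamma)\},\qquad \operatorname{logit}p_i(\gamma)=\log(\rho/a)+\gamma^Tx_i. \tag{2.1}$$

This is the logistic fit of WGKL with $\log(\rho/a)$ separated from the intercept, on which none of the estimators of $\mu$ depends. With $\hat q_i=\hat\beta^Tx_i$, each estimator is $\hat\mu=\sum_{s_c}w_iy_i/\sum_{s_c}w_i$, where

$$w_i^{IPSW}=e^{-\hat q_i},\qquad w_i^{KW}=\sum_{j\in s_s}d_j\,\omega_{ij},\qquad \omega_{ij}=\frac{K\{(\hat q_i-\hat q_j)/h\}}{\sum_{l\in s_c}K\{(\hat q_l-\hat q_j)/h\}}. \tag{2.2}$$

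If a denominator vanishes, $d_j$ may be shared among cohort units by any rule that uses only covariates and sample membership.

Let $\beta$ be the population counterpart of $\hat\beta$, defined in Appendix A.1. Put $q=\beta^Tx$ and $m_\gamma(t)=E(y\mid\gamma^Tx=t,\delta=1)$. The WEA is

$$m_\beta(q)=E(y\mid q). \tag{2.3}$$

The propensity model (4.2) of WGKL is

$$g(x)=\exp(\beta^Tx). \tag{2.4}$$

## 3 FAILURE OF THE PRINTED VARIANCE FORMULA FOR KERNEL WEIGHTING

Theorem 1 of WGKL asserts that $Var(\hat\mu^{KW.W})=V^{KW.W}+o(n_c^{-1})$, where

$$V^{KW.W}=N^{-2}\sum\pi_i(1-\pi_i)\{w_i^{KW}(y_i-\mu)-(1-p_i)b^Tx_i\}^2+b^TDb. \tag{3.1}$$

Here $p_i=\pi_i/(1+\pi_i)$, $D$ is a covariance matrix, and $b$ is linear in the derivatives of the $w_i^{KW}$ with respect to the coefficient. This formula lets the weights vary only through $\hat\beta$. However, the weights (2.2) depend on both samples even when the coefficient is known.

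*Simple Examples*

In both examples $x=(1,z)^T$ and $y=z$. Units join the cohort independently, and the survey is an independent simple random sample. Assumptions A1, A2, (2.3), and (2.4) all hold.

**1. Binary Covariate**

Half of $FP$ has $z=0$ and $\pi=0.1$, and the other half has $z=1$ and $\pi=0.2$. Take $n_s=N/5$, the triangular kernel, and $h\to0$.

Outside an event of exponentially small probability, the fitted slope is near $\log2$, so each survey unit gives its weight only to cohort units with the same $z$. Then $\hat\mu^{KW.W}$ is exactly the survey proportion of $z=1$. Hence

$$N\,Var(\hat\mu^{KW.W})\to\frac{1-1/5}{1/5}\cdot\frac14=1.$$

The weights are locally constant in the coefficient, so $b=0$. Also $w_i^{KW}\pi_i\to1$ in probability. Therefore

$$N\,V^{KW.W}\to\frac14\cdot\frac12\left(\frac{0.9}{0.1}+\frac{0.8}{0.2}\right)=\frac{13}{8}.$$

The discrepancy has exact order $n_c^{-1}$. Scaling does not change the fitted slope in this saturated model, so the formula for KW.S fails too.

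**2. Continuous Covariate**

Let $z$ be uniform on $[0,1]$, $\pi=0.1e^z/(e-1)$, and $n_s/N\to\alpha\in(0,1)$. Take the normal kernel and $h=n^{-\zeta}$ with $0<\zeta<1/2$. On the $z$ scale the bandwidth is $h'=h\{1+o_p(1)\}$. Both empirical distribution functions of $z$ are within $O_p(n^{-1/2})$ of their limits. By integration by parts, both kernel density estimates are uniformly within $O_p(n^{-1/2}/h)=o_p(1)$ of the smoothed densities.

First take $\zeta=0.3$. Theorem 2 below gives a linearization variance $V$ with $NV\to(1-\alpha)/(12\alpha)$. On the other hand, $w_i^{KW}\pi_i\to1$ uniformly over $z_i\in[1/4,3/4]$. Whatever vector is used for $b$,

$$N\,V^{KW.W}\ge\min_b\int_{1/4}^{3/4}\pi(1-\pi)\Big\{\frac{z-1/2}{\pi}-\frac{b^Tx}{1+\pi}\Big\}^2dz-o_p(1).$$

The minimum does not involve $\alpha$, and it is positive because $(z-1/2)(1+\pi)/\pi$ is not affine in $z$. Thus (3.1) is wrong for $\alpha$ near 1.

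This example also shows that the root-$n$ rate restricts the bandwidth. Let $\hat F$ be the kernel density estimate of $z$ in the cohort. Differentiating it shows that the kernel average of the cohort outcomes at $t$ is $t+h'^2(\log\hat F)'(t)$, which is Tweedie's formula (Efron, 2011). This average is nondecreasing and lies in $[0,1]$, so its survey mean is within $O_p(n^{-1/2})$ of its integral. Since $\hat F(1)/\hat F(0)\to e$,

$$\hat\mu^{KW.W}-\mu=h^2\{1+o_p(1)\}+O_p(n^{-1/2}). \tag{3.2}$$

In particular, the root-$n$ rate fails at $h=n^{-1/5}$.

## 4 CONSISTENCY AND VARIANCE OF THE PSEUDO-WEIGHTED ESTIMATORS

Both theorems hold for either choice of $a$. Since $n_c/n\to1$ in probability, the rates may be written in terms of $n_c$.

### 4.1 Rate of Convergence under the WEA

**Theorem 1.** *Under the WEA* (2.3), **A1**, **A2**, *and conditions* **R1–R6** *in Appendix A.1, the KW.W and KW.S estimators satisfy*

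$$\hat\mu=\mu+O_p(n^{-1/2}+h^2).$$

*In particular, $\hat\mu=\mu+O_p(n_c^{-1/2})$ when $nh^4=O(1)$. The kernel smoothness condition* **R6** *is unnecessary if $\hat\beta$ is replaced by $\beta$ or rounded to a fixed grid of mesh $n^{-1/2}$ (proof in Appendix A.5).*

Model (2.4) is not assumed here. By (3.2), the term $h^2$ cannot be removed.

### 4.2 Linearization Variance under the Propensity Model

Let $a_0$ be the nonrandom counterpart of $a$ given in **R3**. It equals 1 without scaling, and $n_s/N$ with scaling when $n_s$ is fixed. Put $m_i=\mu$ for the IPSW methods and $m_i=m_\beta(q_i)$ for the KW methods. From now on,

$$p_i=\frac{\pi_i}{a_0+\pi_i},\qquad b=\Big(\sum a_0p_ix_ix_i^T\Big)^{-1}\sum(y_i-m_i)x_i,$$

$$U_i^{(c)}=\frac{y_i-m_i}{\pi_i}-(1-p_i)b^Tx_i,\qquad U_i^{(s)}=m_i-\mu+a_0p_ib^Tx_i.$$

**Theorem 2.** *Assume Model* (2.4), **A1**, **A2**, *and* **R1–R3**. *For the KW methods, assume also* **R4–R6** *and $nh^4\to0$. Then $\hat\mu-\mu=L+o_p(n^{-1/2})$, where*

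$$L=N^{-1}\sum(\delta_i-\pi_i)U_i^{(c)}+N^{-1}\sum(\delta_i^{(s)}d_i-1)U_i^{(s)}=O_p(n^{-1/2}).$$

*Given $FP$, the statistic $L$ has mean zero and variance*

$$V=N^{-2}\sum\pi_i(1-\pi_i)\{U_i^{(c)}\}^2+N^{-2}V_p\Big(\sum\delta_i^{(s)}d_iU_i^{(s)}\Big) \tag{4.1}$$

*(proof in Appendix A.6).*

For IPSW.S, (4.1) is the formula in Theorem 2 of WGKL, once the weights are normalized to $1/\pi_i$ and $b$ is given the sign and scale above. For $a=1$ it is the formula of Wang, Valliant, and Li (2021). For KW, the cohort contributes the residual $y_i-m_i$, and the explained part $m_i-\mu$ moves to the survey term.

### 4.3 Reduction to Finitely Many Coefficients

The following inequality is classical in approximation theory (cf. Bramble and Hilbert, 1970).

**Lemma 1.** *For a closed ball $\mathcal B$ and an integer $k\ge1$, there are a finite set $\mathcal T\subset\mathcal B$ and a constant $C$ such that every $k$ times continuously differentiable function $G$ satisfies*

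$$\sup_{\mathcal B}|G|\le C\Big(\max_{\mathcal T}|G|+\sup_{\mathcal B}\|\nabla^kG\|\Big)$$

*(proof in Appendix A.2).*

We apply it to the KW estimator as a function of $\tau=\sqrt n(\gamma-\beta)$. Each derivative in $\tau$ brings a factor of about $(nh^2)^{-1/2}$, so a crude bound makes a high derivative negligible. At the points of $\mathcal T$ the scores are independent and identically distributed (iid), and a direct calculation applies.

## 5 DISCUSSION

We obtained the root-$n$ rate and the linearization variance of all four estimators. The IPSW variance agrees with that of WGKL. The KW variance does not, and Section 3 shows that the correction is necessary.

The results have limits. As is usual in Taylor linearization, (4.1) is the variance of the leading term, and we do not claim convergence of the second moment of $\hat\mu$. We assume an iid population with bounded covariates and independent participation. For KW we also assume a continuous score and a bandwidth polynomially larger than $n^{-1/2}$. Both theorems cover the normal kernel with the actual $\hat\beta$. For the triangular kernel we prove only the rate, with a known or rounded coefficient. We do not treat estimation of $V$.

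## REFERENCE

Abadie, A., and Imbens, G. W. (2016). Matching on the estimated propensity score. *Econometrica*, **84**, 781–807.

Bramble, J. H., and Hilbert, S. R. (1970). Estimation of linear functionals on Sobolev spaces with application to Fourier transforms and spline interpolation. *SIAM Journal on Numerical Analysis*, **7**, 112–124.

Chen, Y., Li, P., and Wu, C. (2020). Doubly robust inference with nonprobability survey samples. *Journal of the American Statistical Association*, **115**, 2011–2021.

Devroye, L. P., and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Annals of Statistics*, **8**, 231–239.

Ding, C., Li, Z., Gao, W., and Ng, H. K. T. (2025). Estimation of treatment effects based on kernel matching. arXiv:2502.10958.

Efron, B. (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association*, **106**, 1602–1614.

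Fan, J. (1993). Local linear regression smoothers and their minimax efficiencies. *Annals of Statistics*, **21**, 196–216.

Heckman, J. J., Ichimura, H., and Todd, P. (1998). Matching as an econometric evaluation estimator. *Review of Economic Studies*, **65**, 261–294.

Lin, Z., and Han, F. (2022). On regression-adjusted imputation estimators of the average treatment effect. arXiv:2212.05424.

Wang, L., Graubard, B. I., Katki, H. A., and Li, Y. (2020a). Improving external validity of epidemiologic cohort analyses: a kernel weighting approach. *Journal of the Royal Statistical Society Series A*, **183**, 1293–1311.

Wang, L., Graubard, B. I., Katki, H. A., and Li, Y. (2020b). Efficient and robust propensity-score-based methods for population inference using epidemiologic cohorts. arXiv:2011.14850.

Wang, L., Valliant, R., and Li, Y. (2021). Adjusted logistic propensity weighting methods for population inference using nonprobability volunteer-based epidemiologic cohorts. *Statistics in Medicine*, **40**, 5237–5250.

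## APPENDIX A

### A.1 Regularity Conditions and Notation

We let $n\to\infty$. All bounds are uniform in $N$, and $\lesssim$ hides a constant. Probabilities refer jointly to the population and the two samples.

**R1.** The triples $(x_i,y_i,\delta_i)$ are iid. The quantities $x$, $E(y^2\mid x)$, $g$, $1/g$, and $\{E(xx^T)\}^{-1}$ are bounded.

**R2.** Given all covariates, the survey indicators are independent of the outcomes and cohort indicators. For all numbers $z_i$,
$$V_p\Big(N^{-1}\sum\delta_i^{(s)}d_iz_i\Big)\lesssim (nN)^{-1}\sum z_i^2.$$

**R3.** $\hat\theta:=\rho/a=\theta+O_p(n^{-1/2})$ for a nonrandom bounded $\theta>0$, and we put $a_0=\rho/\theta$. The equation $E\{x(g-e^{\gamma^Tx})/(1+\theta e^{\gamma^Tx})\}=0$ has a bounded solution $\gamma=\beta$.

**R4.** Uniformly for $\gamma$ near $\beta$, the score $\gamma^Tx$ has a population density $f$ and a cohort density $f_c$, both of bounded variation on $\mathbb R$. The function $m_\gamma(t)$, $t\in\mathbb R$, has a version that is bounded and Lipschitz in $(\gamma,t)$, with $m_\gamma'$ of bounded variation.

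**R5.** $K$ is a bounded symmetric density, nonincreasing on $[0,\infty)$, with finite variance. The bandwidth is nonrandom, with $h\to0$ and $nh^2\ge n^\epsilon$ for some $\epsilon\in(0,1)$.

**R6.** $K$ is infinitely differentiable, and $|K^{(l)}|\le C_{l,\eta}K^{1-\eta}$ for all $l\ge1$ and $\eta\in(0,1)$.

The bound in **R2** holds, for example, for Poisson and stratified simple random sampling with $d_i\lesssim N/n$. The first part of **R3** holds with $\theta=\rho$ without scaling, and with $\theta=n/n_s$ under scaling with fixed $n_s\gtrsim n$. The second part is automatic under (2.4). The normal kernel satisfies **R6**, since each of its derivatives is a polynomial times $K$.

All estimators shift with $y$, so we assume $Ey=0$. Define

$$P_N\phi=N^{-1}\sum\phi_i,\qquad P_s\phi=N^{-1}\sum\delta_i^{(s)}d_i\phi_i,\qquad P_c\phi=n^{-1}\sum\delta_i\phi_i.$$

By **R1** and **R2**, for any nonrandom function $\phi(x,y)$,

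$$P_N\phi-E\phi,\quad P_s\phi-E\phi,\quad P_c\phi-E(g\phi)\quad\text{have mean 0 and variance}\lesssim E\phi^2/n. \tag{A.1}$$

In particular, $\mu$ and $P_s1-1$ are $O_p(n^{-1/2})$.

### A.2 Proof of Lemma 1

Let $\mathcal T\subset\mathcal B$ be a product grid with $k$ points on each axis. A polynomial of degree less than $k$ that vanishes on $\mathcal T$ is zero. By equivalence of norms in finite dimensions, $\sup_{\mathcal B}|Q|\lesssim\max_{\mathcal T}|Q|$ for all polynomials $Q$ of degree less than $k$. Apply this to the Taylor polynomial $Q$ of $G$ at the center of $\mathcal B$, for which $\sup_{\mathcal B}|G-Q|\lesssim\sup_{\mathcal B}\|\nabla^kG\|$. ∎

### A.3 The Fitted Coefficient

This step is the usual estimating equation argument. The gradient of (2.1) is $n\Psi(\gamma,\hat\theta)$, where

$$\Psi(\gamma,\theta)=P_c\frac{x}{1+\theta e^{\gamma^Tx}}-P_s\frac{xe^{\gamma^Tx}}{1+\theta e^{\gamma^Tx}}.$$

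Put $H=E\{xx^T(1+\theta g)e^q/(1+\theta e^q)^2\}$. Its inverse is bounded.

**Lemma 2.** *Under* **R1–R3**, *$\hat\beta-\beta=O_p(n^{-1/2})$. If* (2.4) *also holds, then $\hat\beta-\beta=H^{-1}\Psi(\beta,\theta)+O_p(n^{-1})$.*

*Proof.* The first and second derivatives of $\Psi$ are $\lesssim P_c1+P_s1=O_p(1)$ near $(\beta,\theta)$. By (A.1) and **R3**, $\Psi(\beta,\hat\theta)=O_p(n^{-1/2})$. For each fixed $\Lambda$, Taylor's formula gives

$$\Psi(\beta+\Delta,\hat\theta)=\Psi(\beta,\hat\theta)-H\Delta+O_p(n^{-1})\quad\text{uniformly for }|\Delta|\le\Lambda/\sqrt n.$$

For large $\Lambda$, with probability near one, the gradient points inward on the boundary of this ball. Since (2.1) is concave, its maximizer lies inside, and $\hat\beta-\beta=H^{-1}\Psi(\beta,\hat\theta)+O_p(n^{-1})$.

Under (2.4), $E\Psi(\beta,\cdot)\equiv0$, so $\partial_\theta\Psi(\beta,\theta)=O_p(n^{-1/2})$ by (A.1). Replacing $\hat\theta$ by $\theta$ therefore costs $O_p(n^{-1})$. ∎

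### A.4 Kernel Weighting at a Nonrandom Coefficient

Rescaling $K$ and $h$ together leaves the weights unchanged, so we assume $K(1)>0$. For a coefficient $\gamma$, put $S_i=\gamma^Tx_i$, $K_{ij}=K\{(S_i-S_j)/h\}$, and

$$B_j=1+\sum_{i\ne j}\delta_iK_{ij},\qquad \tilde y_j=B_j^{-1}\sum_{i\ne j}\delta_iK_{ij}y_i,\qquad T(\gamma)=P_s\tilde y.$$

Adding a constant to the denominator is a familiar device (cf. Fan, 1993), and we undo it in A.5. Let $u_\gamma(t)=1/E(g\mid S=t)$, so that $f=u_\gamma f_c$, and define

$$A(\gamma)=P_s\,m_\gamma(S)+P_c\big[u_\gamma(S)\{y-m_\gamma(S)\}\big].$$

**Lemma 3.** *Under* **A1** *and* **R1–R5**, *for any nonrandom sequence $\gamma$ with $\gamma-\beta\to0$,*
$$T(\gamma)=A(\gamma)+O_p(h^2)+o_p(n^{-1/2}).$$

Step 1 of the proof uses a covering argument from kernel regression (Devroye and Wagner, 1980). Step 3 uses the idea that matching weights estimate inverse propensities (Lin and Han, 2022).

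*Proof.* Drop the subscript $\gamma$, and put $K_h=h^{-1}K(\cdot/h)$ and

$$\lambda=\frac1{(N-1)\rho h},\qquad F=K_h*f_c,\qquad J=\frac f{F+\lambda},\qquad c(t)=E(B_j\mid S_j=t)=1+\frac{F(t)}\lambda.$$

Then $f/c=\lambda J$, and $\lambda=o(n^{-1/2})$ by **R5**.

*Step 1: the smoothing bias.* Cut the line into intervals $I$ of length $h$. For $t\in I$ we have $F(t)\ge K(1)h^{-1}\int_If_c\gtrsim h^{-1}\int_If$, so $\int_IJ\lesssim h$. Write $\operatorname{osc}_v\psi(t)$ for the oscillation of $\psi$ on $[t-h|v|,t+h|v|]$, and TV for total variation. Summing over the intervals gives

$$\int J\lesssim1,\qquad K_h*J\lesssim1,\qquad\int J\operatorname{osc}_v\psi\lesssim h(1+|v|)\,\mathrm{TV}(\psi). \tag{A.2}$$

The first bound uses the bounded support of $f$, and the second the monotonicity of $K$. The third holds because each point lies within $h|v|$ of $O(1+|v|)$ intervals.

Let $M(t)=\int K(v)\{m(t+hv)-m(t)\}f_c(t+hv)\,dv$. With superscripts $\pm$ for evaluation at $t\pm hv$, symmetry of $K$ gives

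$$2M=\int K(v)\big\{(m^+-2m+m^-)f_c^-+(m^+-m)(f_c^+-f_c^-)\big\}dv.$$

The expression in braces is $\lesssim h|v|(\operatorname{osc}_vm'+\operatorname{osc}_vf_c)$ in absolute value. By (A.2), $\int J|M|\lesssim h^2$.

*Step 2: removing the random denominator.* Put $r_i=y_i-m(S_i)$. Then $\tilde y_j-m(S_j)=Z_j/B_j$, where $Z_j=Z_j'+Z_j''$ and

$$Z_j'=\sum_{i\ne j}\delta_iK_{ij}r_i,\qquad Z_j''=\sum_{i\ne j}\delta_iK_{ij}\{m(S_i)-m(S_j)\}-m(S_j).$$

Condition on $S_j=t$ and drop the index $j$. The summands are iid, and $K(v)$ and $v^2K(v)$ are bounded. Hence

$$EZ'=0,\qquad |EZ''|\lesssim1+|M|/\lambda,\qquad Var\,B+Var\,Z'\lesssim c,\qquad Var\,Z''\lesssim h^2c.$$

Now use the identity

$$\frac ZB-\frac{Z'}c=\frac{Z''}c+\frac{Z(c-B)}{c^2}+\frac ZB\cdot\frac{(c-B)^2}{c^2}.$$

Apply Cauchy–Schwarz to the middle term. In the last term, $|Z/B|$ has bounded mean given all scores and cohort indicators, because the weights in $\tilde y_j$ sum to at most one. Since $c\ge1$,

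$$E\Big(\Big|\frac ZB-\frac{Z'}c\Big|\ \Big|\ S_j=t\Big)\lesssim\frac{1+|M|/\lambda}c+\frac h{\sqrt c}\lesssim\frac{1+|M|/\lambda}c+h^2.$$

Integrating against $f$ gives at most a constant times $\lambda\int J+\int J|M|+h^2\lesssim\lambda+h^2$. Given $FP$ and the cohort, $\delta_j^{(s)}d_j$ has mean one. Therefore, with $\xi_j=Z_j'/c(S_j)$,

$$T(\gamma)=P_s\,m(S)+P_s\xi+O_p(\lambda+h^2).$$

*Step 3: the linear term.* We have $E\xi_j^2\lesssim\int f/c\lesssim\lambda$. Applying **R2** given $FP$ and the cohort yields $P_s\xi=P_N\xi+o_p(n^{-1/2})$. Exchanging the order of summation,

$$P_N\xi=P_c(Wr),\qquad W_i=\rho\sum_{j\ne i}K_{ij}/c(S_j).$$

Given all scores and cohort indicators, the $\delta_ir_i$ are independent and centered, with bounded variances. Thus

$$nE\big[P_c\{(W-u(S))r\}\big]^2\lesssim\int f_c(s)\,E\big[\{W_1-u(s)\}^2\mid S_1=s\big]ds. \tag{A.3}$$

It remains to show that the right side tends to zero. Given $S_1=s$, the iid sum $W_1$ has mean $(K_h*J)(s)$ and variance $\lesssim\{K_h*(J/c)\}(s)$. The variance contributes $\lesssim\int FJ/c\le\lambda\int J\lesssim\lambda$ to (A.3). Since $K_h*J$ and $u$ are bounded, the squared bias contributes at most a constant times

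$$\int f_c\,|K_h*J-u|\le\iint K_h(t-s)\,|J(t)f_c(s)-f(s)|\,ds\,dt.$$

Because $f=J(F+\lambda)$,

$$|J(t)f_c(s)-f(s)|\le J(t)|f_c(s)-F(t)|+\lambda J(t)+|f(t)-f(s)|.$$

Also $\int K_h(t-s)|f_c(s)-F(t)|\,ds\le2\int K(v)\operatorname{osc}_vf_c(t)\,dv$. By (A.2) and the bounded variation of $f$, the three terms contribute $O(h)$, $O(\lambda)$, and $O(h)$. ∎

### A.5 Proof of Theorem 1

The KW estimator is $P_s\hat y/P_s1$, where $\hat y_j=\sum_{i\in s_c}\omega_{ij}y_i$. By Lemma 2, it suffices to work on the event $|\hat\beta-\beta|\le\Lambda/\sqrt n$ for an arbitrary fixed $\Lambda$.

*Step 1: replacing $\hat y$ by $\tilde y$.* At $\gamma=\hat\beta$, the weights defining $\hat y_j$ and $\tilde y_j$ differ only through the term $i=j$ and the added 1. Their $\ell^1$ distance is therefore $\lesssim1/B_j$. Given all covariates and indicators, these weights are fixed and each $|y_i|$ has bounded mean, by **A1**, **R1**, and **R2**. So $|\hat y_j-\tilde y_j|$ has conditional mean $\lesssim1/B_j$.

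Cut the line into intervals $I$ of length $h/2$, and let $\nu_j$ count the other cohort units whose $q$ lies in the same interval as $q_j$. Since $n^{-1/2}=o(h)$, we have $B_j\gtrsim1+\nu_j$ for large $n$. Given $q_j\in I$, the count $\nu_j$ is binomial with $N-1$ trials and success probability $p_I\gtrsim\rho\Pr(q\in I)$. For this distribution,

$$E(1+\nu_j)^{-1}=\frac{1-(1-p_I)^N}{Np_I}\lesssim\frac1{n\Pr(q\in I)}.$$

Only $O(1/h)$ intervals have positive probability, so unconditionally $E(1+\nu_j)^{-1}\lesssim1/(nh)$. Consequently

$$P_s\hat y=T(\hat\beta)+o_p(n^{-1/2}). \tag{A.4}$$

*Step 2: a high derivative is negligible.* Write $\gamma=\beta+\tau/\sqrt n$, let $\partial^l$ be any partial derivative of order $l$ in $\tau$, and take $\eta=\epsilon/4$. By **R5**, **R6**, and Hölder's inequality, for $l\ge1$,

$$|\partial^lK_{ij}|\lesssim n^{-l\epsilon/2}K_{ij}^{1-\eta},\qquad\sum_{i\ne j}\delta_iK_{ij}^{1-\eta}\le n_c^\eta B_j.$$

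On the event $n_c\le2n$, whose probability tends to one, it follows that $|\partial^lB_j|\lesssim n^{-l\epsilon/4}B_j$ for every $l\ge0$. The numerator of $\tilde y_j$ obeys the same bound multiplied by $Y=\max_{s_c}|y_i|$, and $Y^2\le nP_cy^2=O_p(n)$. The quotient rule gives $|\partial^k\tilde y_j|\lesssim n^{-k\epsilon/4}Y$. For a fixed integer $k>4/\epsilon$, therefore,

$$\sup_\tau\big\|\nabla_\tau^kT(\beta+\tau/\sqrt n)\big\|=o_p(n^{-1/2}). \tag{A.5}$$

*Step 3: interpolation.* By **A1** and the definition of $m_\gamma$,

$$E\big[g\,\phi(S)\{y-m_\gamma(S)\}\big]=0\quad\text{for every bounded }\phi(S). \tag{A.6}$$

Fix $\tau$. By (A.1) and (A.6), $A(\gamma)=Em_\gamma(S)+O_p(n^{-1/2})$. Condition **R4** gives $|m_\gamma(S)-m_\beta(q)|\lesssim n^{-1/2}$, and the WEA gives $Em_\beta(q)=Ey=0$. Lemma 3 now shows that $T(\beta+\tau/\sqrt n)=O_p(n^{-1/2}+h^2)$.

By Lemma 1 and (A.5), this bound holds uniformly for $|\tau|\le\Lambda$, and hence for $T(\hat\beta)$. The theorem follows from (A.4) and (A.1).

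A known or rounded coefficient takes only a bounded number of nonrandom values in each ball $|\gamma-\beta|\le\Lambda/\sqrt n$. Step 1 applies to it unchanged, and the pointwise bound suffices. In that case Step 2 and **R6** are not needed. ∎

### A.6 Proof of Theorem 2

Now $g=e^q$. For KW, put $m=m_\beta(q)$ and $\kappa=E\{x(y-m)\}$. Fix $\tau$, and let $\Delta=\tau/\sqrt n$ and $\gamma=\beta+\Delta$.

Take $\phi(S)=e^{-S}$ in (A.6). Since $ge^{-S}=1-\Delta^Tx+O(n^{-1})$ and $Ey=0$,

$$EA(\gamma)=Em_\gamma(S)=-\kappa^T\Delta+O(n^{-1}).$$

Both $m_\gamma(S)-m$ and $u_\gamma(S)-e^{-q}$ are $O(n^{-1/2})$ uniformly in $x$. By (A.1),

$$A(\gamma)=A(\beta)-\kappa^T\Delta+O_p(n^{-1}).$$

Lemma 3 shows that

$$G(\tau)=T(\beta+\tau/\sqrt n)-A(\beta)+\kappa^T\tau/\sqrt n$$

is $o_p(n^{-1/2})$ for each fixed $\tau$. By Lemma 1 and (A.5), the same holds uniformly on every ball. Together with (A.4) and Lemma 2, this gives

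$$\hat\mu=P_sm+P_c\{e^{-q}(y-m)\}-\kappa^TH^{-1}\Psi(\beta,\theta)+o_p(n^{-1/2}). \tag{A.7}$$

For IPSW, $\hat\mu=P_c(e^{-\hat q}y)/P_ce^{-\hat q}$. The denominator is $1+O_p(n^{-1/2})$. By Taylor's formula, the numerator is $P_c(e^{-q}y)-E(xy)^T(\hat\beta-\beta)+O_p(n^{-1})$. Hence (A.7) holds with $m=0$ and $\kappa=E(xy)$. In both cases, each term of (A.7) is $O_p(n^{-1/2})$ by (A.1).

It remains to express (A.7) in finite population terms. Since $\pi_i(1-p_i)=a_0p_i$,

$$\Psi(\beta,\theta)=n^{-1}\sum\big\{(\delta_i-\pi_i)(1-p_i)-(\delta_i^{(s)}d_i-1)a_0p_i\big\}x_i.$$

By (A.1), $n^{-1}\sum a_0p_ix_ix_i^T=H+O_p(n^{-1/2})$ and $N^{-1}\sum(y_i-m_i)x_i=\kappa+O_p(n^{-1/2})$. Thus $\rho b=H^{-1}\kappa+O_p(n^{-1/2})$.

Substitute these expressions in (A.7) and subtract $\mu=P_Nm+P_N(y-m)$. The result is $L+o_p(n^{-1/2})$, because centering at $\mu$ instead of $Ey=0$ changes $L$ by $O_p(n^{-1})$. Given $FP$, the two sums in $L$ are independent and centered, and the $\delta_i$ are independent Bernoulli variables. This proves (4.1). ∎
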